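# Bandits with Costly Rule Changes: $T^{(d+1)/(2d+1)}$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an adversarial $k$-armed bandit in which the player installs a deterministic decision rule and pays a unit cost whenever the rule is replaced. The rule picks an arm on each round from a context in $\mathbb R^d$. For rules that make $m$ linear or polynomial tests, and for well-spread contexts, we prove that the minimax regret is
$$\widetilde\Theta\Big(\sqrt{kT}+T\big(\tfrac{k}{mT}\big)^{d/(2d+1)}\Big).$$
The $T^{2/3}$ rate of bandits with switching costs is thus the first member of a sequence $T^{2/3},T^{3/5},T^{4/7},\dots$, and the problem becomes easier as the dimension grows. A single hyperplane attains each of these rates, and no rules of bounded size improve the exponent. Without contexts, periodic schedules have minimax regret $\widetilde\Theta(k^{2/5}T^{3/5})$. The lower bounds come from a vector-valued multi-scale random walk. The upper bounds come from comparing arms across a randomly placed boundary, with no continuity assumption on the losses.

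## 1 Introduction

In the adversarial multi-armed bandit problem (Auer et al., 2002), a player repeatedly chooses one of $k$ arms and sees only the loss of that arm. Since losses may drift arbitrarily, two arms can be compared only by interleaving them unpredictably. If every change of arm has a price, the comparison becomes expensive.

In many systems the expensive step is a change in the *rule* that selects the arm. For example, a firm can offer one contract to applicants whose score exceeds a threshold and a second contract to everyone else. The offer varies between applicants at no cost, while revising the score requires a new review. The firm may also be required to use a simple deterministic rule rather than a lottery. The variation among applicants then interleaves the arms for free, but in a way that the adversary can partly anticipate. We ask how much this interleaving is worth.

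Formally, let $2\le k\le T$. A *rule* is a map $\pi:[T]\to[k]$, and the player is given a class $\Pi$ of rules. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T:[k]\to[0,1]$. On round $t$ the player, who may randomize, holds a rule $\pi_t\in\Pi$, plays $X_t=\pi_t(t)$, and observes $\ell_t(X_t)$. Let $M$ be the number of rounds on which a new rule is installed, including the first. The regret is
$$R=R_0+M,\qquad R_0=\sum_{t=1}^T\ell_t(X_t)-\min_{i\in[k]}\sum_{t=1}^T\ell_t(i).$$
We write $R^*(\Pi)$ for the minimax value of $\mathbb E[R]$.

Our main example is built from contexts $x_1,\dots,x_T\in[0,1]^d$, which the adversary knows. A rule has *size $m$* if $\pi(t)$ is a function of the outcomes of $m$ tests $P_1(x_t)\ge0,\dots,P_m(x_t)\ge0$, where the $P_j$ are polynomials of degree at most a fixed positive constant. Let $\Pi_m$ be the class of these rules. It includes all decision trees with $m$ linear splits.

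When $\Pi$ contains only the constant rules, the game is the bandit problem with switching costs. Arora, Dekel and Tewari (2012) obtained regret $\widetilde O(k^{1/3}T^{2/3})$ by mini-batching. Dekel, Ding, Koren and Peres (2014) proved a matching lower bound with their multi-scale random walk, and Gan (2026) determined the logarithmic factor. Cesa-Bianchi et al. (2026) showed that with feedback graphs the only exponents are $1/2$, $2/3$ and $1$. In all of these results the player pays for each change of arm.

Diverse contexts are known to replace exploration in stochastic linear models (Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021). Once an adversarial baseline is added to the losses, the algorithms of Greenewald et al. (2017) and Krishnamurthy, Wu and Syrgkanis (2018) draw a fresh random action on every round. To our knowledge, the regret attainable against adversarial losses by rarely changed deterministic rules has not been determined.

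### 1.1 Our Results

Put $L=\lceil\log_2T\rceil+1$. Unnamed constants may depend on $d$ and on the degree of the tests.

Call the contexts *$\Lambda$-spread* if, for every $n$, no axis-parallel cube of side $n^{-1/d}$ contains more than $\Lambda$ contexts from any $n$ or fewer consecutive rounds. Independent contexts with uniformly bounded densities are $O(L)$-spread with probability at least $1-1/T$. Indeed, a grid cell of that side receives $O(1)$ of the $n$ contexts in expectation, and Chernoff and union bounds apply.

**Theorem 1.** *Let $\rho=\sqrt{kT}+T\big(k/(mT)\big)^{d/(2d+1)}$.*

*(a) For every context sequence, $R^*(\Pi_m)=\Omega(\rho/L^{7/2})$, even if the player knows the contexts in advance.*

*(b) For every $\Lambda$-spread context sequence, $R^*(\Pi_m)=O(\Lambda L\rho)$. The player needs to see $x_t$ only after round $t$, and each installed rule uses at most two arms and $m$ parallel hyperplanes.*

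Some assumption on the contexts is necessary in (b), since identical contexts give back the original switching-cost game. Under that assumption, one straight line in the plane lowers the regret from $T^{2/3}$ to $T^{3/5}$. Reaching $\sqrt{kT}$ takes about $(T/k)^{1/(2d)}$ tests.

The phenomenon also appears without contexts. A *periodic schedule* plays one arm on a residue class $t\equiv a\pmod q$, for any modulus $q$, and another arm on the remaining rounds.

**Theorem 2.** *The minimax regret with periodic schedules is $\widetilde\Theta(k^{2/5}T^{3/5})$.*

Both theorems follow from a general lower bound (Theorem 3) and a general upper bound (Theorem 4). We also show that the exponent $(d+1)/(2d+1)$ governs regret against the best policy in a semiparametric linear model. Finally, when the gaps between arms are constant in time, we determine the minimax regret for every class of two-way splits, up to logarithms.

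Section 2 constructs the loss sequence, Section 3 studies the process behind it, and Section 4 proves the lower bound. Section 5 gives the matching player. Section 6 contains the extensions, including Theorem 2.

## 2 Constructing the Loss Sequence

Dekel et al. (2014) make one arm slightly better on every round and hide the gap under a random baseline shared by all arms. We keep this plan. The baseline must now imitate every pattern of arms that a rule can produce.

**Definition 1** (*mask, leakage*). A *mask* for an interval $I$ is a family of Euclidean vectors $(a_s)_{s\in I}$ of norm at most one. It has *leakage $g$* if, for every $\pi\in\Pi$, there are vectors $c_{\pi,1},\dots,c_{\pi,k}$ with
$$\langle c_{\pi,i},a_s\rangle=\mathbf 1[\pi(s)=i]\quad(s\in I,\ i\in[k]),\qquad \sum_i\|c_{\pi,i}\|^2\le g .$$

A *dyadic interval* is a set $\{j2^i+1,\dots,(j+1)2^i\}$ with $0\le i<L$. Each round lies in $L$ dyadic intervals, and every subinterval of $[T]$ is a disjoint union of at most $2L$ of them.

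> **Figure 1: the adversary.**
>
> **Input:** positive integers $t\le T$ and $S$, and a partition of $[t]$ into at most $S$ intervals, called blocks, each with a mask of leakage $g$.
>
> 1. Set $\sigma=\frac1{16L}$ and $\epsilon=\min\Big\{\frac14,\ \frac1{64}\sqrt{k/(SgL^3)}\Big\}$.
> 2. Draw $\chi\in[k]$ uniformly.
> 3. For each block $I$ and dyadic interval $J$ meeting $I$, draw an independent standard Gaussian vector $\xi_{I,J}$ in the space of the mask of $I$.
> 4. For $s\in I$, set $W_s=\sigma\sum_{J\ni s}\langle a_s,\xi_{I,J}\rangle$. For $s>t$, set $W_s=0$.
> 5. Set $\ell_s(i)=\frac12+\mathrm{clip}(W_s)-\epsilon\mathbf 1[i=\chi]$, where clip projects onto $[-\frac14,\frac14]$.

The losses lie in $[0,1]$. Arm $\chi$ is best on every round, so $R_0\ge0$ always.

For constant rules one can take $a_s=1$, and $W$ is then a variant of the multi-scale random walk. Gaussian noise shaped by a matrix factorization is also a standard tool in differential privacy (Nikolov, Talwar and Zhang, 2013).

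## 3 The Stochastic Process

### 3.1 Depth and Width

The depth and width of Dekel et al. (2014) have analogues for rule classes.

**Lemma 1.** *Suppose a family of subsets of $I$ covers each round at most $D_1$ times (its depth). Suppose also that, for every $\pi\in\Pi$, the interval $I$ can be partitioned into at most $D_2$ members of the family on each of which $\pi$ is constant (its width). Then $I$ has a mask of leakage $D_1D_2$.*

*Proof.* Take orthonormal vectors $e_C$ indexed by the family, and set $a_s=D_1^{-1/2}\sum_{C\ni s}e_C$. Let $c_{\pi,i}$ be $D_1^{1/2}$ times the sum of the $e_C$ over the parts on which $\pi=i$. ∎

To apply the lemma, we reorder the rounds so that every rule changes arm rarely. We use two known facts.

- Any $j$ polynomials of bounded degree on $\mathbb R^d$ realize $O(j^d)$ sign patterns (Warren, 1968; Pollack and Roy, 1993).
- Suppose that, for every $j$, any $j$ sets of a set system on $n$ points divide the points into $O(j^d)$ classes. Then the points can be ordered so that each set separates $O(n^{1-1/d}\log^2(2n))$ consecutive pairs (Chazelle and Welzl, 1989).

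**Lemma 2.** *For $\Pi_m$ and any contexts, every interval of length $n$ has a mask of leakage $O(mL^4n^{1-1/d})$.*

*Proof.* Apply the two facts to the sets $\{s:P(x_s)\ge0\}$ defined by single tests. Along the resulting order, each test changes its outcome at most $\kappa=O(L^2n^{1-1/d})$ times. A rule of size $m$ therefore cuts the order into at most $m\kappa+1$ segments on which it is constant. The dyadic intervals of this order have depth at most $L$ and width at most $2L(m\kappa+1)$. ∎

### 3.2 Hiding an Action Sequence

Let $\Sigma$ be the covariance matrix of $W_{1:t}$. Each $a_s$ is nonzero by Definition 1, and $\xi_{I,\{s\}}$ affects only $W_s$. Hence $\Sigma$ is invertible.

**Lemma 3.** *With probability at least $7/8$, no $W_s$ is clipped. Moreover, if $X_{1:t}$ is any action sequence produced with at most $S$ installations and $f^i_s=\mathbf 1[X_s=i]$, then*
$$\sum_{i=1}^k (f^i)^\top\Sigma^{-1}f^i\le 4SLg/\sigma^2 .$$

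*Proof.* The variance of $W_s$ is at most $\sigma^2L=1/(256L)$. So $\mathbb P(|W_s|>1/4)\le2e^{-8L}$, and a union bound proves the first claim.

Cut $[t]$ at the installations and at the block boundaries. This gives at most $2S$ intervals, which split into at most $4SL$ disjoint dyadic intervals. Each such $J$ lies in one block $I$, and one rule $\pi$ is in force throughout it.

Write $W_{1:t}=B\xi$, where $\xi$ stacks all the $\xi_{I,J}$. Define $c^i$ by placing $c_{\pi,i}/\sigma$ in position $(I,J)$ for each of these intervals, and zero elsewhere. Then $Bc^i=f^i$ and $\sum_i\|c^i\|^2\le4SLg/\sigma^2$. Since $\Sigma=BB^\top$, the matrix $B^\top\Sigma^{-1}B$ is an orthogonal projection. Thus $(f^i)^\top\Sigma^{-1}f^i\le\|c^i\|^2$. ∎

## 4 Analysis

**Theorem 3.** *Against the losses of Figure 1, every player satisfies*
$$\mathbb P\big(M>S\ \text{ or }\ R_0\ge\epsilon t/2\big)\ge\tfrac18 .$$
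*In particular, $\mathbb E[R]\ge\frac18\min\{S,\epsilon t/2\}$.*

### 4.1 Distinguishability Requires New Rules

The representation in Lemma 3 is chosen in hindsight, and a mask need not respect the order of time. The next lemma shows that an adaptive player gains nothing from this.

**Lemma 4.** *Let $W\sim N(0,\Sigma)$ with $\Sigma$ invertible. Let $f:\mathbb R^t\to\mathbb R^t$ be bounded and measurable, with $f_s(y)$ depending only on $y_{1:s-1}$. Let $\mathcal Q_0$ be the law of $W$, and $\mathcal Q$ the law of the solution $Y$ of $Y=W-\epsilon f(Y)$. Then*
$$d_{\rm KL}(\mathcal Q_0\,\|\,\mathcal Q)=\frac{\epsilon^2}2\,\mathbb E_{\mathcal Q_0}\big[f^\top\Sigma^{-1}f\big].$$

*Proof.* The map $y\mapsto y+\epsilon f(y)$ translates each coordinate by a function of the earlier ones, so it is a volume-preserving bijection. If $\varphi$ is the density of $W$, the density of $Y$ is therefore $\varphi(y+\epsilon f(y))$. The log-likelihood ratio is
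$$\epsilon f(y)^\top\Sigma^{-1}y+\tfrac{\epsilon^2}2f(y)^\top\Sigma^{-1}f(y).$$
The centered Gaussian $(\Sigma^{-1}W)_s$ is uncorrelated with $W_r$ for every $r\ne s$. It is therefore independent of $f_s(W)$, and the first term has mean zero. ∎

### 4.2 Regret Lower Bound

*Proof of Theorem 3.* By averaging, it suffices to treat a deterministic player. Extend its strategy arbitrarily to all real observations. Truncate it by having it keep its $S$-th rule forever.

Run the truncated player for $t$ rounds on the unclipped losses. Let $\mathcal Q_i$ be the law of its observations when $\chi=i$, and $\mathcal Q_0$ their law when no arm is favored. Lemmas 3 and 4 give
$$\frac1k\sum_i d_{\rm KL}(\mathcal Q_0\,\|\,\mathcal Q_i)\le\frac{512\,\epsilon^2SgL^3}{k}\le\frac18 .$$
By Pinsker's inequality and concavity, the average total variation distance is at most $1/4$.

Let $E_i$ be the event that arm $i$ is played more than $t/2$ times. These events are disjoint, so
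$$\frac1k\sum_i\mathcal Q_i(E_i)\le\frac1k+\frac14\le\frac34 .$$
Thus, with probability at least $1/8$, the event $E_\chi$ fails and nothing is clipped. In that case, either the original player installs more than $S$ rules in the real game, or it agrees with the truncated player up to time $t$. In the second case $R_0\ge\epsilon t/2$. ∎

**Corollary 1.** *Let $\mu\ge1$. If every interval of every length $n$ has a mask of leakage $\mu n^{1-1/d}$, then*
$$R^*(\Pi)=\Omega\Big(L^{-3/2}\Big[\sqrt{kT}+T\big(k/(\mu T)\big)^{d/(2d+1)}\Big]\Big).$$

*Proof.* Take $t=T$. Singleton blocks, with $S=T$ and $g=1$, give the first term.

For any $S\le T$, use blocks of length at most $2T/S$ and $g=2\mu(T/S)^{1-1/d}$. Then
$$\epsilon T\ge\min\Big\{\frac T4,\ \frac{1}{91L^{3/2}}\sqrt{\frac{kT}{\mu}}\Big(\frac TS\Big)^{1/(2d)}\Big\}.\tag{1}$$
The number $S_0=T(k/(\mu T))^{d/(2d+1)}$ is at most $T$ and satisfies $\sqrt{kT/\mu}\,(T/S_0)^{1/(2d)}=S_0$. If $S_0\ge1$, apply Theorem 3 with $S=\lceil S_0\rceil$. Otherwise the first term dominates. ∎

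*Proof of Theorem 1(a).* By Lemma 2, Corollary 1 applies with $\mu=O(mL^4)$. ∎

## 5 A Matching Player

Let $\mathcal H\subseteq\{\pm1\}^T$ be closed under negation. The *split* $(A,B,h)$ is the rule that plays arm $A$ when $h_t=1$ and arm $B$ otherwise. Assume that $\Pi$ contains all splits with $h\in\mathcal H$.

Under a split, the observed loss is $y_t+h_t\tau_t$, where
$$y_t=\tfrac12\big(\ell_t(A)+\ell_t(B)\big),\qquad \tau_t=\tfrac12\big(\ell_t(A)-\ell_t(B)\big).$$
The player estimates $\sum_t\tau_t$ by a weighted sum of observations. To cancel the baseline $y$, the weights will be concentrated near the boundary of the split.

This creates a second source of error. The gap near the boundary may be very different from the average gap, so the variance on a block of length $n$ can still be of order $n^2$. An analysis based on variance alone would give only $T^{2/3}$ regret.

However, this error is large only when one arm is much better than the other near the boundary. The player can then gain by moving the boundary. Paying for variance with such gains is the principle behind the steering of Cesa-Bianchi et al. (2026) and the detours of Gan (2026). Here the gain must be collected on exactly the weighted rounds, using only rules from the class. Condition (E3) below measures when this is possible.

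### 5.1 Experiments and Bets

For $v\in\mathbb R^I$, let $\|v\|_{\mathcal H}$ be the least $\sum_h|c_h|$ such that $v=\sum_{h\in\mathcal H}c_hh$ on $I$.

**Definition 2** (*experiment*). An *experiment of cost $V$* on $I$ is a random pair $(h,u)\in\mathcal H\times\mathbb R^I$ such that, with $v_t=u_th_t$:

- **(E1)** $\mathbb E[v_t]=1$ for all $t\in I$.
- **(E2)** $\mathbb E\langle u,y\rangle^2\le V$ for all $y\in[-1,1]^I$.
- **(E3)** Always $\|v\|_1\le V_1$ and $\|v\|_{\mathcal H}\le V_2$, for constants with $V_2\ge1$ and $V_1V_2\le V$.

We always multiply $(h,u)$ by an independent fair sign. This changes neither $v$ nor the three conditions.

By (E3), for any $\zeta\in[-1,1]$ there is a random $h'\in\mathcal H$ with mean $\zeta v/V_2$ on $I$. To obtain it, write $v=\sum_jc_jh^j$ with $\sum_j|c_j|\le V_2$. Choose $\mathrm{sgn}(\zeta c_j)h^j$ with probability $|\zeta c_j|/V_2$, and divide the remaining probability equally between two opposite members of $\mathcal H$.

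Between blocks we use mirror descent with the logarithmic barrier (Foster et al., 2016). Its divergence is $D(q,p)=\sum_i\big(q_i/p_i-1-\ln(q_i/p_i)\big)$.

> **Figure 2: the player.**
>
> Set $\eta=1/(32V)$ and let $p$ be uniform on $[k]$. For each block $I$:
>
> 1. Independently draw $A\sim p$, $B\sim p$, and $(h,u)$. Install $(A,B,h)$ and toss a fair coin.
> 2. *Heads: measure.* Keep the rule, and set $Z=\sum_{t\in I}u_t\ell_t(X_t)$.
> 3. *Tails: bet.* Set $Z=0$ and draw $U$ uniformly from $(0,V_1]$. Let $s$ be the first round of $I$, if any, at which the running sum of $|v_t|$ reaches $U$. After that round, set $\zeta=-\mathrm{sgn}(v_s)\,h_s\,\ell_s(X_s)$. Draw $h'$ with mean $\zeta v/V_2$, and install $(A,B,h')$ for the rest of $I$.
> 4. Set $\hat\ell(i)=4Z\,\mathbf 1[A=i]/p_i$. Replace $p$ by the distribution $p'$ that minimizes $\eta\langle p',\hat\ell\rangle+D(p',p)$.

**Theorem 4.** *If $[T]$ is partitioned into $N$ intervals, each with an experiment of cost $V$, then the player of Figure 2 has $\mathbb E[R]\le32kV\ln T+4N$ on every loss sequence.*

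*Proof.* Fix a block and condition on the past. Write $\ell_I=\sum_{t\in I}\ell_t$ and $G=\mathbb E\langle v,\tau\rangle^2$.

*The estimate.* On heads, $Z=\langle u,y\rangle+\langle v,\tau\rangle$. The fair sign flips the first term and leaves the second unchanged. By (E1) and (E2),
$$\mathbb E[\hat\ell(i)]=\ell_I(i)-\langle p,\ell_I\rangle,\qquad \mathbb E[Z^2]\le\tfrac12(V+G).\tag{2}$$

*The loss.* Condition also on $A$, $B$, $v$, the coin and $U$. Each $h_t$ still has mean zero, so a round played under $h$ has expected loss $y_t$. On tails, $h_s\ell_s(X_s)=h_sy_s+\tau_s$, so $\zeta$ has mean $-\mathrm{sgn}(v_s)\tau_s$.

Now average over $U$, which selects round $s$ with probability $|v_s|/V_1$. On tails, the expected loss of the block minus $\sum_ty_t$ equals
$$-\frac1{V_1V_2}\sum_{s<t}v_s\tau_sv_t\tau_t=\frac{\sum_tv_t^2\tau_t^2-\langle v,\tau\rangle^2}{2V_1V_2}\le\frac18-\frac{\langle v,\tau\rangle^2}{2V}.$$
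The inequality uses $|\tau_t|\le1/2$ and $\|v\|_\infty\le\|v\|_{\mathcal H}$. Averaging over the remaining choices gives
$$\mathbb E\sum_{t\in I}\ell_t(X_t)\le\langle p,\ell_I\rangle+\frac1{16}-\frac G{4V}.\tag{3}$$

*The update.* For any positive distribution $q$, optimality of $p'$ gives
$$\eta\langle p-q,\hat\ell\rangle\le D(q,p)-D(q,p')+\big[\eta\langle p-p',\hat\ell\rangle-D(p',p)\big].$$
Put $z_i=\eta p_i\hat\ell(i)$. Since $|Z|\le V_1\le V$, we have $|z_i|\le1/8$. Maximizing the bracket over all positive vectors $p'$ bounds it by
$$\sum_i\big(z_i-\ln(1+z_i)\big)\le\sum_iz_i^2=16\eta^2Z^2 .$$
Taking expectations and using (2),
$$\langle p-q,\ell_I\rangle\le32V\,\mathbb E\big[D(q,p)-D(q,p')\big]+\frac14+\frac G{4V}.\tag{4}$$

The terms in $G$ cancel when (3) and (4) are added. Let $q$ put weight $1-1/T$ on the best arm and spread the remaining weight uniformly over all arms. Its total loss exceeds that of the best arm by at most one, and its divergence from the uniform distribution is at most $k\ln T$. Each block has at most two installations. Summing over blocks,
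$$\mathbb E[R]\le32kV\ln T+1+\big(2+\tfrac14+\tfrac1{16}\big)N\le32kV\ln T+4N.\qquad∎$$

### 5.2 Random Stripes

Let $\mathcal H_m$ consist of the vectors $h_t=F(\langle\omega,x_t\rangle)$, where $\|\omega\|\le d^{-1/2}$ and $F$ is a right-continuous $\pm1$-valued step function whose jumps are at least $1/m$ apart. On the unit cube, $\langle\omega,x\rangle$ ranges over an interval of length at most one. Splits from $\mathcal H_m$ therefore need at most $m$ parallel hyperplanes.

Our weights are high-order finite differences across each boundary. Finite differences play a similar role in the lower bound of Chazelle, Matoušek and Sharir (1995) for the discrepancy of halfspaces.

**Lemma 5.** *Let the contexts be $\Lambda$-spread, and let $n\ge(dm)^d$. Every interval $I$ of length at most $n$ has an experiment over $\mathcal H_m$ of cost $O(\Lambda n^{1+1/d}/m)$, with $V_1=O(\Lambda n)$.*

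*Proof.* Take $\mathrm{sgn}(0)=1$. Let $\nabla F(z)=F(z)-F(z-1)$, with adjoint $\nabla^*F(z)=F(z)-F(z+1)$. Define
$$\phi=\nabla^d\,\mathrm{sgn},\qquad\psi=(\nabla^*)^d\phi\,/\,\|\phi\|_2^2,\qquad\Phi(z)=\int\psi(z')\psi(z'+z)\,dz' .$$
The function $\psi$ is supported on $[-d,d)$ and is constant on each $[i,i+1)$, $i\in\mathbb Z$. Since $\int\psi F=\int\phi\,\nabla^dF/\|\phi\|_2^2$, we have $\int\psi\,\mathrm{sgn}=1$, and $\psi$ is orthogonal to polynomials of degree less than $d$. Consequently $\Phi$ is bounded, vanishes outside $[-2d,2d]$, and is orthogonal to polynomials of degree less than $2d$.

Put $w=n^{-1/d}$ and $P=2/m$, so that $2dw\le P$. Draw $\omega$ from a fixed smooth rotation-invariant density supported on $\frac12d^{-1/2}\le\|\omega\|\le d^{-1/2}$. Draw $b$ uniformly from $[0,2P)$, and set
$$z_t=\langle\omega,x_t\rangle+b,\qquad h_t=(-1)^{\lfloor z_t/P\rfloor},\qquad u_t=\frac Pw\sum_{j\in\mathbb Z}(-1)^j\psi\Big(\frac{z_t-jP}w\Big).$$

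*Condition (E1).* The summands have disjoint supports. On the $j$-th support, $h_t=(-1)^j\mathrm{sgn}(z_t-jP)$. Hence
$$v_t=\frac Pw\sum_j(\psi\cdot\mathrm{sgn})\Big(\frac{z_t-jP}w\Big),$$
whose mean over $b$ is $\int\psi\,\mathrm{sgn}=1$.

*Condition (E3).* If $v_t\ne0$, then $x_t$ lies in one of $O(m)$ slabs of width $O(w)$. Within the unit cube, each slab meets $O(w^{1-d})$ grid cells of side $w$, and each cell contains at most $\Lambda$ contexts from $I$. Thus
$$\|v\|_1=O\big((P/w)\,m\,w^{1-d}\Lambda\big)=O(\Lambda n).$$

Next, $v$ is a combination, with coefficients $O(P/w)$, of $4d$ indicators of the form $\mathbf 1\big[z_t\in[a,a+w)+2P\mathbb Z\big]$. Such an indicator equals $(h'-h'')/2$, where $h'$ is positive exactly on $[a,a+w+P)+2P\mathbb Z$ and $h''$ is positive exactly on $[a+w,a+w+P)+2P\mathbb Z$. The jumps of each are at least $P-w\ge1/m$ apart, so both belong to $\mathcal H_m$. We may take $V_2=O(P/w)$, and then $V_1V_2=O(\Lambda nP/w)$.

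*Condition (E2).* Averaging over $b$ and unfolding one of the periodic sums gives
$$\mathbb E[u_su_t\mid\omega]=\frac Pw\sum_j(-1)^j\,\Phi\Big(\frac{\langle\omega,x_t-x_s\rangle-jP}w\Big).\tag{5}$$
At most three summands are nonzero, so this is always $O(P/w)$.

Suppose now that $r=\|x_t-x_s\|\ge w$. The variable $\langle\omega,x_t-x_s\rangle/r$ has a fixed smooth density $f$ supported in $[-1,1]$. Up to sign, the mean of the $j$-th summand is
$$\frac wr\int\Phi(z)\,f\Big(\frac{jP+wz}r\Big)\,dz .$$
Expand $f$ around $jP/r$. The Taylor polynomial of degree $2d-1$ integrates to zero against $\Phi$, so this mean is $O((w/r)^{2d+1})$. It vanishes unless $|j|P\le r+2dw$, which leaves $O(r/w)$ values of $j$. For all $s,t\in I$ we conclude that
$$|\mathbb E[u_su_t]|=O\Big(\frac Pw\big(1+\|x_t-x_s\|/w\big)^{-2d}\Big).$$
Sum over $t$, one grid cell at a time. Since $\sum_{z\in\mathbb Z^d}(1+\|z\|)^{-2d}$ converges, the sum is $O(\Lambda P/w)$. Therefore
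$$\mathbb E\langle u,y\rangle^2\le\sum_{s,t}|\mathbb E[u_su_t]|=O(\Lambda nP/w)=O(\Lambda n^{1+1/d}/m).\qquad∎$$

*Proof of Theorem 1(b).* Replace $m$ by $\min\{m,\lfloor(T/k)^{1/(2d)}\rfloor\}$. This only shrinks the class and changes $\rho$ by at most a constant factor.

Put $n_0=(mT/k)^{d/(2d+1)}$, so that $n_0\ge m^d$. Use blocks of length $n=\lceil d^dn_0\rceil$, the last possibly shorter. Theorem 4 and Lemma 5 give
$$\mathbb E[R]=O\big(\Lambda L\,k\,n_0^{1+1/d}/m+T/n_0+1\big).$$
Finally, $k\,n_0^{1+1/d}/m=T/n_0\le\rho$.

The rule $h$ and the representation of $v$ are specified by $(\omega,b)$ alone. The numbers $u_t$ and $v_t$ are first needed after round $t$, so the contexts may be revealed online. ∎

## 6 Extensions and Implications

### 6.1 Periodic Schedules

We use the large sieve inequality (see Montgomery, 1978). For real numbers $y_t$ indexed by at most $n$ consecutive integers, it states that
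$$\sum_{q\le X\text{ prime}}q\sum_{a\bmod q}\Big(\sum_{t\equiv a}y_t-\frac1q\sum_ty_t\Big)^2\le(n+X^2)\sum_ty_t^2 .$$

*Proof of Theorem 2.* For the lower bound, we treat small and large moduli separately, as is usual in the discrepancy theory of arithmetic progressions (see Matoušek, Nikolov and Talwar, 2020). On an interval of length $n$, use orthonormal vectors $e_s$ and $e_{q,a}$ to define
$$a_s=2^{-1/2}\Big(e_s+n^{-1/4}\sum_{q\le\sqrt n}e_{q,\,s\bmod q}\Big).$$
The indicator of a residue class with $q\le\sqrt n$ is represented by $\sqrt2\,n^{1/4}e_{q,a}$. A class with $q>\sqrt n$ has at most $2\sqrt n$ elements and is represented by $\sqrt2\sum e_s$ over those elements. Both vectors have squared norm at most $4\sqrt n$. The complement of a class is represented by subtracting from the vector for $q=1$. The leakage is therefore $O(\sqrt n)$, and Corollary 1 applies with $d=2$.

For the upper bound, put $Q=\lceil\sqrt n\rceil$. Draw a uniform prime $q\in(Q,2Q]$ and a uniform residue class $E$ modulo $q$. With $c=q/(2q-2)\le1$, set
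$$h=2\cdot\mathbf 1_E-1,\qquad u=c\,(q\mathbf 1_E-1),\qquad\text{so that}\quad v=c\Big(\frac q2+\frac{q-2}2\,h\Big).$$
On any interval of length at most $n$, we have $\mathbb E[v_t]=1$, $\|v\|_1=O(n)$ and $\|v\|_{\mathcal H}\le Q$. By Chebyshev's estimate there are $\Omega(Q/\log 2Q)$ primes to choose from. The large sieve with $X=2Q$ then gives $\mathbb E\langle u,y\rangle^2=O(n^{3/2}\log2n)$.

This is an experiment of cost $O(n^{3/2}\log 2n)$. Apply Theorem 4 with blocks of length $n=\lceil(T/k)^{2/5}\rceil$. ∎

### 6.2 Axis-Parallel Trees

Decision trees with $m$ axis-parallel splits gain nothing from the dimension. Rank the contexts of an interval along each coordinate, and consider products of dyadic intervals of ranks. This family has depth at most $L^d$. Each of the $m+1$ leaves of a tree is a box, so the width is at most $(m+1)(2L)^d$.

By Lemma 1 the leakage is $\widetilde O(m)$, whatever the length of the interval. The one-dimensional case of Corollary 1 gives regret $\widetilde\Omega\big(\sqrt{kT}+(k/m)^{1/3}T^{2/3}\big)$ in every fixed dimension.

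### 6.3 Tradeoff between Loss and Rule Changes

**Theorem 5.** *Fix $k$, $m$ and $\frac12\le\alpha<\frac{d+1}{2d}$, and take any contexts. If a player using $\Pi_m$ guarantees $\mathbb E[R_0]=\widetilde O(T^\alpha)$, then some loss sequence forces $\mathbb E[M]=\widetilde\Omega(T^{d+1-2d\alpha})$.*

*Proof.* By Lemma 2 and (1), there is an $S=\widetilde\Omega(T^{d+1-2d\alpha})$ for which $\epsilon T$ is at least $32$ times the guarantee. Since $R_0\ge0$, Markov's inequality gives $\mathbb P(R_0\ge\epsilon T/2)\le1/16$. Theorem 3 then gives $\mathbb P(M>S)\ge1/16$. ∎

In particular, $\mathbb E[R_0]=\widetilde O(\sqrt T)$ requires $\widetilde\Omega(T)$ rule changes in every fixed dimension.

### 6.4 Competing with the Best Policy

Consider a two-armed semiparametric model in the style of Greenewald et al. (2017). Write $\bar x=(1,x)$. The adversary first picks $\theta\in\mathbb R^{d+1}$ with $|\langle\theta,\bar x\rangle|\le1/2$ on the unit cube. The contexts are then drawn independently and uniformly. After seeing them, the adversary picks any baseline $y_{1:T}$ for which the losses
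$$\ell_t(1)=y_t+\langle\theta,\bar x_t\rangle,\qquad\ell_t(2)=y_t-\langle\theta,\bar x_t\rangle$$
lie in $[0,1]$. We now measure regret, including $M$, against $\sum_t\min_i\ell_t(i)$.

**Theorem 6.** *With single-hyperplane rules, the minimax regret in this model is $\widetilde\Theta(T^{(d+1)/(2d+1)})$.*

*Proof.* The losses used for Theorem 1(a) belong to the model, with $\theta=(\pm\epsilon/2,0,\dots,0)$. This proves the lower bound.

For the upper bound, let $r=T^{(d+1)/(2d+1)}$ and use blocks of length $n=\lceil d^dT/r\rceil$. The player below installs $O(r)$ rules, so we may assume $\theta\ne0$. We may also assume that $T$ is large.

The probability that $|\langle\theta,\bar x_t\rangle|\le\delta$ is $O(\delta/\|\theta\|)$. Indeed, either some slope coordinate of $\theta$ has magnitude $\Omega(\|\theta\|)$, or the intercept keeps $|\langle\theta,\bar x\rangle|=\Omega(\|\theta\|)$ on the whole cube. By Chernoff and Hoeffding bounds, the following hold with probability $1-O(1/T)$:

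- The contexts are $O(L)$-spread.
- On every full block, $\sum_t\bar x_t\bar x_t^\top$ has least eigenvalue $\Omega(n)$.
- For every $\delta>0$, at most $O(T\delta/\|\theta\|+L)$ rounds have $|\langle\theta,\bar x_t\rangle|\le\delta$. It suffices to check dyadic values of $\delta/\|\theta\|$.

Fix such contexts and the losses. In block $j$, the player draws the experiment of Lemma 5 with $m=1$, installs $(1,2,h)$, and computes
$$\sum_tu_t\ell_t(X_t)\bar x_t=K_j\theta+N_j,\qquad K_j=\sum_tv_t\bar x_t\bar x_t^\top,\quad N_j=\sum_tu_ty_t\bar x_t .$$
The matrix $K_j$ is known to the player, has entries $O(Ln)$, and has mean $\sum_t\bar x_t\bar x_t^\top$. The coordinates of $N_j$ are centered, are $O(Ln)$ in size, and have variance at most $V=O(Lr)$. Different blocks are independent.

Let $\hat\theta_j$ be $(K_1+\dots+K_j)^{-1}$ times the sum of the first $j$ statistics. By the inequalities of Hoeffding and Bernstein, there are $j_0=\Theta(L^3)$ and $H=\Theta(L^3r)$ such that, with probability $1-O(1/T)$,
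$$jn\|\hat\theta_j-\theta\|\le O(1)\cdot\|N_1+\dots+N_j\|\le H\qquad\text{for all }j\ge j_0.\tag{6}$$
Since $\|\theta\|=O(1)$, we can choose $H$ so that $j_*=H/(n\|\theta\|)\ge j_0$.

The player stops at the first $j\ge j_0$ with $jn\|\hat\theta_j\|\ge3H$, and then installs the greedy rule for $\hat\theta_j$. Under (6), this happens between blocks $2j_*$ and $5j_*$ unless the game ends first. Exploration therefore costs $O(j_*n\|\theta\|)=O(H)$.

Let $\delta=\sqrt{d+1}\,\|\hat\theta_j-\theta\|$ at the stopping time, and let $\delta=0$ if the player never stops or (6) fails. Then $\delta=O(1)$. Doob's maximal inequality for the sums of the $N_j$ up to $5j_*$ gives
$$\mathbb E[\delta^2]=O\Big(\frac{j_*V}{(j_*n)^2}\Big)=O\Big(\frac{V\|\theta\|}{Hn}\Big)=O\Big(\frac{\|\theta\|}n\Big).$$
Under (6), the greedy rule errs only when $|\langle\theta,\bar x_t\rangle|\le\delta$, and each error costs at most $2\delta$. Its regret is $O(T\delta^2/\|\theta\|+L\delta)$, which has mean $O(r)$. The failure events contribute $O(1)$. ∎

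### 6.5 Arbitrary Classes

Let $\mathcal H\subseteq\{\pm1\}^T$ be any class that is closed under negation and contains the all-ones vector, and let $\Pi$ consist of its splits. Say that the losses have *fixed gaps* if $\ell_t(i)-\ell_t(j)$ does not depend on $t$. We show that, among such losses, those of Figure 1 are nearly the hardest for every $\mathcal H$.

Let $\gamma(I)$ be the least $\gamma$ for which there are vectors with $\|a_s\|\le1$, $\|c_h\|\le\gamma$ and $\langle c_h,a_s\rangle=h_s$ for all $h\in\mathcal H$ and $s\in I$. This is the $\gamma_2$ norm of $\mathcal H$ restricted to $I$. It is monotone in $I$ and satisfies $1\le\gamma(I)^2\le|I|$. Adding one round increases $\gamma(I)^2$ by at most one (Matoušek, Nikolov and Talwar, 2020, Lemma 2.6 of the arXiv version). The same paper shows that $\gamma_2$ approximates hereditary discrepancy within a factor $O(\log|\mathcal H|)$.

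Call $S\in[T]$ *adequate* if every prefix $[t]$ with $S\le t\le T$ can be partitioned into $S$ intervals that each satisfy $\gamma(I)^2\ge kt^2/S^3$. The value $S=T$ is adequate. Let $S^*$ be the least adequate value. Taking $t=T$ shows that $S^*\ge\sqrt{kT}\ge2$.

**Theorem 7.** *Against losses with fixed gaps, the minimax regret is $\Omega(S^*/L^{3/2})$ and $O(S^*L^2)$.*

*Proof of the lower bound.* Each interval has a mask of leakage $\gamma(I)^2$, because the two sides of a split are represented by $(c_{\mathbf 1}\pm c_h)/2$.

Let $S=S^*-1$, let $t$ witness that $S$ is not adequate, and put $g=kt^2/S^3$. Necessarily $g>1$. Scan $[t]$ from the left, and close an interval as soon as its $\gamma^2$ reaches $g$. Fewer than $S$ intervals are closed, since otherwise merging the last ones would give a partition of the excluded kind.

We obtain at most $S$ blocks, each of leakage at most $g+1\le2g$. Theorem 3 applies with $\epsilon=\Theta(S/(tL^{3/2}))$. ∎

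*Proof of the upper bound.* We first construct a comparison on a single interval $I$. Let $K$ be positive semidefinite with diagonal entries at most one, and put $K'=(K+\mathrm{Id})/2$. Taking the $a_s$ to be the columns of $K'^{1/2}$ shows that some $h\in\mathcal H$ has $h^\top K'^{-1}h\ge\gamma(I)^2$. The vector $u=K'^{-1}h/(h^\top K'^{-1}h)$ then satisfies $\langle u,h\rangle=1$ and $u^\top Ku\le2/\gamma(I)^2$.

The matrices $K$ form a compact convex set. By the minimax theorem, one finitely supported distribution on pairs with $\langle u,h\rangle=1$ has $\mathbb E[u^\top Ku]\le3/\gamma(I)^2$ for all $K$. This includes $K=yy^\top$ for $y\in[-1,1]^I$. Multiply $(h,u)$ by a fair sign and install $(i,j,h)$. Then $2\sum_tu_t\ell_t(X_t)$ is an unbiased estimate of the gap between arms $i$ and $j$, with variance at most $12/\gamma(I)^2$.

Let $S=S^*$. We may assume $S\ge CkL^2$ for a large constant $C$. Otherwise $T\le S^2/k=O(SL^2)$, and playing a fixed arm suffices.

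The player runs $L$ phases of successive elimination. Put $t_j=\min\{2^{j-1}S,T\}$ and $g_j=kt_j^2/S^3$. Phase $j$ consists of $\lfloor S/L\rfloor$ intervals. Each is the shortest interval that starts at the current round and has $\gamma^2\ge g_j$.

Phase $j$ ends by round $t_j$. To see this, take the partition of $[t_j]$ given by adequacy. The first $j$ phases use at most $S$ intervals, all with thresholds at most $g_j$. By induction and monotonicity, the player's $a$-th interval ends no later than the $a$-th interval of that partition.

In each phase, the intervals are shared equally among the surviving arms, and each arm is compared with one surviving reference arm. With probability at least $1-1/T$, median-of-means estimates of all these gaps in all phases have error at most
$$\epsilon_j=O\big(\sqrt{kL^2/(Sg_j)}\big)=O(LS/t_j).$$
After phase $j$, discard every arm whose estimate exceeds the smallest by more than $2\epsilon_j$. The best arm survives, and every survivor is within $4\epsilon_j$ of it. After the last phase, play any survivor.

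The first phase contributes at most $S$ to $R_0$. Phase $j+1$ contributes at most $4\epsilon_jt_{j+1}=O(LS)$. The final stretch also contributes $O(LS)$, because $t_L=T$. There are at most $S+1$ installations. ∎

## 7 Summary

When a bandit player pays to replace a rule, the price of exploration depends on the geometry of the available rules. We determined this price, up to logarithms and against arbitrary oblivious losses, for rules of any size on spread contexts in any fixed dimension, and for periodic schedules. In both cases the adversary's limit is set by how cheaply Gaussian noise can imitate a rule. The player reaches that limit by betting on the same fluctuations that disturb its estimates.

Two questions remain open. Theorem 7 covers arbitrary classes only when the gaps are fixed. Theorem 6 competes with the best policy only when the gaps are linear in the context. We do not know the answer to either problem for unrestricted losses.
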